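# OPTIMAL RATES OF CONVERGENCE OF EMPIRICAL BAYES TESTS WHEN THE PRIOR HAS $k$ SUPPORT POINTS

Claude

*Autonomous unpublished manuscript*

We determine how the difficulty of the empirical Bayes two-action problem with linear loss grows with the number of unknown hyperparameters. The prior has at most $k$ support points, with no bounds on their locations and no separation. The critical point of its Bayes test lies in a given compact interval and satisfies a slope condition. For every one-parameter exponential family with a positive continuous carrier on an interval having a finite endpoint, the minimax regret is of order $\min(k,\log n)^3/n$, uniformly in $k\ge2$. For the normal family the order is $\min(k,\log n)^{3/2}/n$. The exact constant is found when $k\to\infty$ and $k=o(\log n)$. A monotone rule that does not know $k$ attains these orders and comes within any prescribed factor $1+\varepsilon$ of the constant. An upper bound of the same form holds for any known family of priors whose members cross each other at most $K$ times.

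*AMS subject classifications.* Primary 62C12; secondary 62C20, 62F03.

*Key words and phrases.* Empirical Bayes, monotone tests, finite mixtures, minimax regret, adaptation.

## 1. Introduction.

Let $\theta$ have a prior distribution $G$ with finite mean, and let $X$, given $\theta$, have density

$$f(x|\theta)=m(x)h(\theta)e^{x\theta},\qquad -\infty\le a<x<b\le\infty,\tag{1.1}$$

where $m$ is known, positive and continuous. We must decide between $H_0\colon\theta\le\theta_0$ and $H_1\colon\theta>\theta_0$, where $\theta_0$ is interior to the natural parameter space $\Omega$. A wrong decision costs $|\theta-\theta_0|$ and a correct one costs nothing. The Bayes test rejects $H_0$ when $X$ exceeds the critical point $c_G$ at which $l_G(x)=\int(\theta-\theta_0)f(x|\theta)\,dG(\theta)$ changes sign. An empirical Bayes (EB) test $\phi_n$ does not know $G$, but may use independent observations $X_1,\dots,X_n$ from the marginal density $f_G$. Its *regret* $\Delta_n(G,\phi_n)$ is its unconditional Bayes risk minus that of the Bayes test.

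Rates for this problem go back to Johns and Van Ryzin (1972) and van Houwelingen (1976). Karunamuni (1996) posed the minimax question and studied kernel rules with regret $O(n^{-2(r-1)/(2r+1)})$. Much faster rates were found later. Liang (2000) obtained $O((\log n)^{3/2}/n)$ for the normal family; on its optimality, see Liang (2004) and Gupta and Li (2006). For general families, Li and Gupta (2002) obtained $O((\log n)^{3+\epsilon}/n)$ and a lower bound of order $1/n$. Chen, Lei, Sudijono, Sun and Xie (2025) treat a compound version of the normal problem.

These bounds concern a nonparametric prior. In his Remark 2.1, Karunamuni contrasts that case with one in which only hyperparameters are unknown, where the rate should be $1/n$. How much does each hyperparameter cost? How many can be afforded before knowledge of the form of the prior becomes useless? Must their number be known? Finitely supported priors are the natural test case. For bounded parameter sets, Zhang and Volgushev (2026) show that the nonparametric maximum likelihood estimator attains parametric rates at such priors in normal and Poisson mixtures, with constants that depend on the number of support points. We know of no earlier result giving the sharp dependence of the testing regret on that number.

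We consider two cases, and attach to each an exponent $\gamma$ and a frequency $\tau_K$.

- **(E)** At least one of $a,b$ is finite. Put $d(x)=\min(x-a,b-x)$, $\tau_K(x)=K/d(x)$ and $\gamma=1$.
- **(N)** $X$ is normal $(\theta,1)$. Put $\tau_K(x)=\sqrt{2K}$ and $\gamma=1/2$.

Fix a compact interval $J\subset(a,b)$ and $\alpha>0$. Let $\mathscr G$ be the class of priors with $c_G\in J$ and $l_G'(c_G)\ge\alpha$. These conditions correspond to Karunamuni's restrictions on the critical point and the slope. Let $\mathscr G_k$ consist of the members of $\mathscr G$ with at most $k$ support points. We assume that some two-point prior $G_0$ has its critical point $c_0$ in the interior of $J$ and satisfies $l'_{G_0}(c_0)>\alpha$. This holds for all small $\alpha$.

We prove that, uniformly in $k\ge2$ and large $n$,

$$\inf_{\phi_n}\sup_{G\in\mathscr G_k}\Delta_n(G,\phi_n)\asymp\frac{\min(k,\log n)^{3\gamma}}{n}.\tag{1.2}$$

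Write $\sigma_G^2=\operatorname{var}_G(\theta|X=c_G)$. If $k\to\infty$ and $k/\log n\to0$, we also prove that

$$\inf_{\phi_n}\sup_{G\in\mathscr G_k}\frac{6\pi n\sigma_G^2}{\tau_{2k}(c_G)^3}\,\Delta_n(G,\phi_n)\to1.\tag{1.3}$$

Section 2 gives the lower bounds, which hold for all EB tests. Section 3 gives a monotone rule that matches them without knowing $k$, and extends the upper bound to other families of priors. Section 4 proves the analytic inequality on which the upper bounds rest.

## 2. Minimax lower bounds on the regret.

Absorbing $e^{\theta_0x}$ into $m$, we take $\theta_0=0$, so that $\int m<\infty$. In case (N) we translate instead, so that $m$ is the standard normal density $\varphi$ and $h(\theta)=e^{-\theta^2/2}$. Put

$$u_G(x)=\int e^{x\theta}h(\theta)\,dG(\theta).$$

Then $f_G=mu_G$ and $l_G=mu_G'$. For $G\in\mathscr G$, the convex function $u_G$ has its minimum at $c_G$, and $\sigma_G^2=u_G''(c_G)/u_G(c_G)$. A rule that rejects when $X>\hat c$, where $\hat c$ depends on the past data, has regret

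$$\Delta_n(G,\phi_n)=ES_G(\hat c),\qquad S_G(y)=\int_{c_G}^ym(x)u_G'(x)\,dx.\tag{2.1}$$

It is enough to consider such rules. Given the past data, replace any test by the one-sided test with the same size at $\theta=0$. By the Neyman–Pearson lemma this does not increase the risk at any $\theta$ [compare van Houwelingen (1976)].

Constants denoted by $C$ may depend on the family, on $J$, $\alpha$ and $G_0$, and on fixed tuning constants. They never depend on $n$, $k$, $K$ or $G$.

**THEOREM 2.1.** *Assume* (E) *or* (N).

(i) *For all large $n$, all $k\ge2$ and every EB test,*
$$\sup_{G\in\mathscr G_k}\Delta_n(G,\phi_n)\ge C^{-1}\min(k,\log n)^{3\gamma}/n.$$

(ii) *For every $\varepsilon>0$ there are $k_0$ and $\beta>0$ such that, if $k_0\le k\le\beta\log n$, every EB test satisfies*
$$\sup_{G\in\mathscr G_k}\frac{6\pi n\sigma_G^2}{\tau_{2k}(c_G)^3}\,\Delta_n(G,\phi_n)\ge1-\varepsilon.$$

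The proof perturbs $u_0=u_{G_0}$ by a short oscillation near $c_0$, and realizes the perturbation with $k$ atoms by Gauss quadrature. Quadrature is a familiar tool for finite mixtures [see Wu and Yang (2020)]. The oscillation resembles the least favorable ones in the estimation of analytic densities [Golubev and Levit (1996)].

Fix $\omega\in(0,1)$. There are a real function $\psi$ and a bounded function $A$ such that

$$\psi(t)=\int_{-\omega}^{\omega}A(\xi)e^{-i\xi t}\,d\xi,\qquad|\psi(t)|\le Ce^{-\sqrt{|t|}},\qquad\psi'(0)^2\ge\frac{\omega^4}{3\pi}\int\psi^2>0.\tag{2.2}$$

To see this, start from $\int_{-s}^s\xi\sin(\xi t)\,d\xi$ with $\omega^{4/3}<s<\omega$. For this function the ratio $\psi'(0)^2/\int\psi^2$ equals $s^3/(3\pi)$. Multiply it by $\prod_{j\ge1}\sin(\eta j^{-3/2}t)/(\eta j^{-3/2}t)$, where $3\eta=\omega-s$. The product is the characteristic function of a law on $[-3\eta,3\eta]$ and is $O(\exp(-|t|^{2/3}/C))$. The multiplication preserves the derivative at 0 and does not increase the $L^2$ norm.

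Put $N=\lfloor2\omega k\rfloor$ and $\tau=\tau_N(c_0)$. In case (E), reflect and translate so that $a=0$ and $d(c_0)=c_0$. Then $(-\infty,0]\subset\Omega$, and we put $\theta_*=-\tau$ and $u_1=u_0$. In case (N), put $\theta_*=0$, $\ell=\lceil4\tau\rceil$ and

$$u_1(x)=u_0(x)+k^{-2}\sum_{|j|\le\ell}e^{jx-j^2/2}.$$

In case (N), therefore,

$$u_1(x)\ge\frac{e^{x^2/2}}{2k^2}\quad(|x|\le\ell),\qquad u_1(x)\ge\frac{e^{2\tau|x|}}{k^2}\quad(|x|\ge\ell).\tag{2.3}$$

In both cases $u_1\ge u_0(c_0)>0$ and $e^{\theta_*x+\tau|x|}\le C^ku_1(x)$ on $(a,b)$.

**LEMMA 2.1.** *There are real numbers $b_j$ with $|b_j|\le C^k$ such that*
$$v(x)=e^{\theta_*x}\sum_{j=0}^Nb_j\frac{(\tau x)^j}{j!}$$
*has the following properties as $k\to\infty$:*

(a) $\sup|v|/u_1=O(1)$;

(b) $\int v^2m/u_1\le(1+o(1))\mathcal I$, *where* $\mathcal I=m(c_0)\int\psi^2/(\tau u_0(c_0))$;

(c) $v'(x)/\tau\to\psi'(0)$ *whenever* $\tau|x-c_0|\to0$.

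**PROOF.** Let $v_0(x)=e^{-s\tau(x-c_0)}\psi(\tau(x-c_0))$, with $s=N^{-2/3}$ in case (E) and $s=0$ in case (N). In case (E) we have $\tau(c_0-x)\le N$ on $(a,b)$. So in both cases, for large $k$,
$$|v_0(x)|\le C\exp\{-\tfrac12\sqrt{\tau|x-c_0|}\}.$$
Since $m$ is integrable and continuous at $c_0$, the function $v_0$ has properties (a)–(c). It remains to find $v$ for which $\sup|v-v_0|/u_1$ and $\sup_J|v'-v_0'|$ are $O(N^{-8})$. Below, $\eta>0$ depends only on $\omega$.

*Case* (E). With $z=s+i\xi$ we have $v_0(x)=\int A(\xi)e^{zN}e^{-z\tau x}\,d\xi$. The generating function of the Laguerre polynomials gives
$$e^{-zy}=\frac2{z+1}\sum_{j\ge0}\Big(\frac{z-1}{z+1}\Big)^je^{-y}L_j(2y).$$
For $|\xi|\le\omega$ and large $k$,
$$\log\Big|\frac{z-1}{z+1}\Big|=-\operatorname{artanh}\frac{2s}{1+|z|^2}\le-(1+\eta)s.$$
Hence $v_0(x)=\sum a_je^{-\tau x}L_j(2\tau x)$, with real coefficients satisfying $|a_j|\le Ce^{sN-(1+\eta)sj}$. Let $v$ be the sum over $j\le N$.

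For $y\ge0$ we have $|e^{-y}L_j(2y)|\le1$ [Abramowitz and Stegun (1964), 22.14.12]. Since $L_j'=-\sum_{i<j}L_i$, the derivative of this function is at most $2j+1$ in modulus. Both errors are therefore $O(N^Ce^{-\eta N^{1/3}})$. Finally, $b_i=(-2)^i\sum_{j\le N}\binom jia_j$, so $|b_i|\le C^k$.

*Case* (N). Let $H_j$ be the $j$th Hermite polynomial divided by $(2^jj!)^{1/2}$. Then $|H_j(x)|\le2e^{x^2/2}$ [ibid., 22.14.17] and $H_j'=\sqrt{2j}\,H_{j-1}$. Since $\tau^2=2N$, the generating function gives
$$e^{-i\xi\tau x}=\sum_{j\ge0}e^{-N\xi^2/2}\frac{(-i\xi\sqrt N)^j}{\sqrt{j!}}H_j(x).$$
So $v_0=\sum a_jH_j$, where $a_j^2$ is at most $C$ times the largest probability of the value $j$ under a Poisson law with mean at most $\omega^2N$. Let $v$ be the sum over $j\le N$. Then
$$|v-v_0|+|v'-v_0'|\le Ce^{-\eta N}e^{x^2/2}.$$
Moreover $|b_i|=\tau^{-i}|v^{(i)}(0)|\le CN$, so $|v(x)|\le CNe^{\tau|x|}$. Use the first of these bounds for $|x|\le\ell$ and the second for $|x|>\ell$, together with (2.3). □

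**PROOF OF THEOREM 2.1.** We begin with (ii). Let $k\to\infty$ with $k\le\beta\log n$, where $\beta=\beta(\omega)$ is chosen below. It suffices to show that the lower limit of the supremum in (ii) is at least $\omega^7$.

Put $k'=k-2$ in case (E) and $k'=k-2\ell-3$ in case (N). Put $M=2k'$ and $\delta=n^{-1/(M+N)}$. Since $N/M\to\omega<1$, there is $\eta=\eta(\omega)>0$ such that, for large $k$,
$$\delta^M\le n^{-1/2-\eta},\qquad\delta^{-N}\le n^{1/2-\eta}.$$
Choose $\beta$ so small that each of the finitely many factors $C^k$ below is at most $n^{\eta/2}$. Fix $t_0>0$ and let $t_n=t_0(\tau/n)^{1/2}$. All estimates below are uniform in $|t|\le t_n$.

Let $p$ be the polynomial of degree less than $M$ determined by
$$\frac12\int_{-1}^1s^jp(s)\,ds=\begin{cases}e^{2N}\delta^{-j}b_j,&j\le N,\\0,&N<j<M.\end{cases}$$
The Legendre polynomial of degree $i$ is bounded by 1 on $[-1,1]$, and the absolute values of its coefficients sum to at most $3^i$. Expanding $p$ in these polynomials gives $\sup_{[-1,1]}|p|\le C^k\delta^{-N}$. Thus $|tp|\le1/2$ for large $k$.

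Gauss quadrature now provides a positive measure $\pi_t$ on $[-1,1]$, with $k'$ atoms, whose moments of order less than $M$ agree with those of $\frac12(1+tp(s))\,ds$. Define
$$w_t(x)=u_1(x)+e^{-2N}\int e^{(\theta_*+\delta\tau s)x}\,d\pi_t(s).$$
All the exponents belong to $\Omega$. Hence $w_t/\int mw_t=u_{G_t}$ for a prior $G_t$ with at most $k$ support points.

Define $\bar u$ in the same way as $w_t$, with $\frac12ds$ in place of $\pi_t$. Expanding the exponential gives, for complex $z$,

$$w_t=\bar u+tv+r_t,\qquad|r_t(z)|\le3\delta^M|e^{\theta_*z}|e^{\tau|z|}.\tag{2.4}$$

Consequently $r_t/\bar u=o(n^{-1/2})$ uniformly on $(a,b)$. By Cauchy's estimates, the $C^2(J)$ norms of $r_t$ and $v$ are $o(n^{-1/2})$ and $O(C^k)$, respectively. The $C^2(J)$ norm of $\bar u-u_0$ is $O(k^{-2})$, and $\int m\bar u\to1$. Thus $u_{G_t}\to u_0$ in $C^2(J)$. It follows that $G_t\in\mathscr G_k$ for large $k$, that $c_{G_t}\to c_0$, and that $\sigma_{G_t}\to\sigma_{G_0}$.

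Let $\bar c$ be the zero of $\bar u'$. Then $\bar c-c_0=O(k^{-2})$ and $c_{G_t}-\bar c=O(C^kt_n)$, and both are $o(1/\tau)$. The equation $w_t'(c_{G_t})=0$ and Lemma 2.1(c) give

$$c_{G_t}=\bar c-\mu\{t+o(t_n)\},\qquad\mu=\tau\psi'(0)/u_0''(c_0).\tag{2.5}$$

Projecting $\hat c$ onto the smallest closed interval containing all the $c_{G_t}$ does not increase (2.1). After this projection, $\hat t=(\bar c-\hat c)/\mu$ is $O(t_n)$, and

$$S_{G_t}(\hat c)=\tfrac12m(c_0)u_0''(c_0)\mu^2\{(\hat t-t)^2+o(t_n^2)\}.\tag{2.6}$$

Let $g_t$ be the density proportional to $m(\bar u+tv)$. By (2.4) and Lemma 2.1(a), $f_{G_t}/g_t=1+o(n^{-1/2})$ uniformly. The total variation distance between the $n$-fold products therefore tends to 0. Replacing $f_{G_t}$ by $g_t$ changes $E(\hat t-t)^2$ by $o(t_n^2)$.

By Lemma 2.1(a) and (b), the Fisher information of $g_t$ is at most $(1+o(1))\mathcal I$. The van Trees inequality [Gill and Levit (1995)], with a squared cosine prior on $[-t_n,t_n]$, gives
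$$\sup_tE_{g_t}(\hat t-t)^2\ge\{(1+o(1))n\mathcal I+\pi^2/t_n^2\}^{-1}.$$
Here $n\mathcal It_n^2$ is a fixed multiple of $t_0^2$, and $t_0$ may be arbitrarily large. Hence, by (2.6) and (2.2), the maximal regret is at least $1-o(1)$ times
$$\frac{m(c_0)u_0''(c_0)\mu^2}{2n\mathcal I}=\frac{\tau^3}{2n\sigma_{G_0}^2}\,\frac{\psi'(0)^2}{\int\psi^2}\ge\frac{\omega^4\tau^3}{6\pi n\sigma_{G_0}^2}.$$
Since $\tau\ge(\omega-o(1))\tau_{2k}(c_0)$, this proves (ii).

For (i), take $\varepsilon=1/2$. If $k\ge k_0$, apply the above construction with $\min(k,\lfloor\beta\log n\rfloor)$ in place of $k$. If $2\le k<k_0$, compare $G_0$ with the prior obtained by moving mass $n^{-1/2}$ from one of its atoms to the other. The marginals have $\chi^2$-distance $O(1/n)$, and the critical points differ by a quantity of exact order $n^{-1/2}$. Le Cam's two-point bound and (2.1) give regret at least $1/(Cn)$. □

We specialize to the two examples of Karunamuni (1996). The matching upper bounds come from Theorem 3.1 below.

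**EXAMPLE 2.1** (Normal family). The minimax regret over $\mathscr G_k$ has order $\min(k,\log n)^{3/2}/n$. The sharp bound in (1.3) is $4k^{3/2}/(3\pi n\sigma_G^2)$.

**EXAMPLE 2.2** (Scale exponential family). Let $f(x|\theta)=\theta e^{-\theta x}$ for $x>0$. This is case (E) after a change of sign of the parameter. The order is $\min(k,\log n)^3/n$, and the sharp bound in (1.3) is $4k^3/(3\pi nc_G^3\sigma_G^2)$.

**REMARK 2.1.** The least favorable priors have support points that move away from $\theta_0$ as $k$ grows. Theorem 2.1 makes no claim about priors confined to a fixed compact set.

## 3. EB rules based on corrected kernel estimates.

Say that priors $G$ and $G'$ *cross at most $K$ times* if $P\,d(G-G')\ge0$ for some nonzero real polynomial $P$ of degree at most $K$. A prior with support $\{\theta_1,\dots,\theta_k\}$ crosses *every* prior at most $2k$ times, as one sees by taking $P=\pm\prod(\theta-\theta_j)^2$.

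Our rule fits a preliminary prior and adds a kernel estimate of the residual. This is an additive form of the parametric start of Hjort and Glad (1995). The point is that a residual with $K$ crossings has almost no frequencies above $\tau_K$.

Fix $\varepsilon\in(0,1/2)$. In case (E), put
$$\rho=\min\{1,\varepsilon\min_Jd/8\},\qquad d_1(x)=d(x)/(1+\varepsilon).$$
Let $I$ be the smallest interval containing $[x-d_1(x)-3\rho,\,x+d_1(x)+3\rho]$ for all $x\in J$. It is a compact subset of $(a,b)$, and we put $\Gamma=1_I/m$. In case (N), put $\rho=1$ and $\Gamma=1$. Define
$$\Lambda_G(x)=\int_a^x\Gamma f_G,\qquad D(G,G')=\sup_x|\Lambda_G(x)-\Lambda_{G'}(x)|.$$

Since $u_G$ is convex and $\int mu_G=1$, it is bounded on compact subsets of $(a,b)$, uniformly over all priors. Since $|u_G(z)|\le u_G(\operatorname{Re}z)$, the same is true of each of its derivatives.

**LEMMA 3.1.** *Let $v=u_G-u_{G'}$, $x\in J$ and $|z-x|\le\rho$.*

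(i) *If $G$ and $G'$ cross at most $K\ge1$ times, then*
$$|v'(z)|\le CK^{20}D(G,G')\exp\{(1+\varepsilon)\tau_K(x)|\operatorname{Im}z|\}.$$

(ii) *There is a constant $C_0$ such that, for large $n$ and arbitrary $G,G'$, the same bound holds with $K=K_n=\lceil C_0\log n\rceil$ and with $D(G,G')+n^{-1/2}$ in place of $D(G,G')$.*

The proof is in Section 4. We use the kernel
$$\kappa_T(t)=\frac{\sin Tt}{\pi t}\,(1-t^2/\rho^2)_+^{41}.$$
As $T\to\infty$, the function $T^{-2}\kappa_T'(s/T)$ converges to the derivative of $\sin s/(\pi s)$, and it is bounded by $C/(1+|s|)$. By Parseval's identity, the measures $T^{-3}\kappa_T'(t)^2\,dt$ therefore converge weakly to a point mass $1/(3\pi)$ at 0.

**LEMMA 3.2.** *Let $w$ be holomorphic near the disk $|z-x|\le\rho$, with $|w(z)|\le Me^{\tau|\operatorname{Im}z|}$ on that disk. If $T>\tau$, then*
$$|w(x)-(\kappa_T*w)(x)|\le CM(T-\tau)^{-42}.$$

**PROOF.** Put $F(t)=(1-t^2/\rho^2)^{41}w(x+t)$. The convolution is the integral of $(e^{iTt}-e^{-iTt})F(t)/(2\pi it)$ over $[-\rho,\rho]$. Indent the path below 0. Move the first term to the upper semicircle, which produces the residue $F(0)=w(x)$, and move the second to the lower semicircle. On $t=\rho e^{i\vartheta}$ the integrands are at most $CM|\sin\vartheta|^{41}e^{-(T-\tau)\rho|\sin\vartheta|}$. Integration gives the bound. □

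Let $n_1=\lceil\varepsilon n\rceil$ and $n_2=n-n_1$. Suppose that the first $n_1$ observations provide a prior $\hat G$ and an integer $1\le\hat K\le K_n$. With $T(x)=(1+2\varepsilon)\tau_{\hat K}(x)$, estimate $u_G'(x)$ by

$$\hat V(x)=u_{\hat G}'(x)-\int\kappa_{T(x)}'(x-t)u_{\hat G}(t)\,dt+\frac1{n_2}\sum_{i>n_1}\frac{\kappa_{T(x)}'(x-X_i)}{m(X_i)}.\tag{3.1}$$

The rule $\hat\phi$ rejects $H_0$ when $X>\hat c$, where

$$\hat c=\min\{x\in J\colon\hat V(x)\ge0\}.\tag{3.2}$$

If this set is empty, take $\hat c=\max J$. Below, $C_*$ denotes an absolute constant.

**LEMMA 3.3.** *Let $G\in\mathscr G$. Suppose that, for every sample, either $G$ and $\hat G$ cross at most $\hat K$ times or $\hat K=K_n$. Then, for all $n$ larger than a constant,*
$$\Delta_n(G,\hat\phi)\le(1+C_*\varepsilon)\frac{E\tau_{\hat K}(c_G)^3}{6\pi n\sigma_G^2}+CE\frac{D(G,\hat G)^2}{\hat K^2}+\frac Cn.$$

**PROOF.** The function $u_G''$ is log-convex, is at least $1/C$ at $c_G$, and is at most $C$ on a neighborhood of $J$. Hence $u_G''\ge1/C$ on $J$. Also $(u_G'')^2\le u_Gu_G^{(4)}$, so $u_G\ge1/C$ on $J$. In particular,

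$$1/C\le\sigma_G^2\le C.\tag{3.3}$$

For $y\in J$ we have $|y-c_G|\le C|u_G'(y)|$ and

$$S_G(y)\le(1+\varepsilon)\frac{m(c_G)}{2u_G''(c_G)}u_G'(y)^2+Cu_G'(y)^4.\tag{3.4}$$

Indeed, the first term suffices in a fixed neighborhood of $c_G$, by equicontinuity, and the second suffices outside it.

Condition on the first $n_1$ observations. Write $\hat V-u_G'=Z+B$, where $Z$ is the centered last term of (3.1). With $v=u_G-u_{\hat G}$, we have $B(x)=(\kappa_{T(x)}*v')(x)-v'(x)$. Since $\tau_K\ge K^{1/2}/C$ on $J$, Lemmas 3.1 and 3.2 give
$$\sup_J|B|\le\bar B:=C\hat K^{-1}\{D(G,\hat G)+n^{-1/2}\}\le C.$$
The summands of $Z$ and their Lipschitz constants on $J$ are at most $C(\log n)^3$. With $\|\cdot\|$ the norm of $L^2(J)$, it follows that
$$EZ(c_G)^4+E\|Z'\|^4+E\|Z'\|^8\le C/n.$$

Let $Y=|u_G'(\hat c)|$. If $\hat c<c_G$, then $\hat V(\hat c)\ge0>u_G'(\hat c)$. If $\hat c>c_G$, then $\hat V(\hat c)\le0<u_G'(\hat c)$. Thus
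$$Y\le|Z(\hat c)|+\bar B\le|Z(c_G)|+\bar B+C\|Z'\|Y^{1/2},$$
which implies $Y\le(1+\varepsilon)|Z(c_G)|+2\bar B+C\|Z'\|^2$. Therefore
$$EY^2\le(1+\varepsilon)^3EZ(c_G)^2+C\bar B^2+C/n,\qquad EY^4\le C\bar B^2+C/n.$$

Finally, with $T=T(c_G)$, the weak convergence noted before Lemma 3.2 gives
$$n_2EZ(c_G)^2\le\int\kappa_T'(c_G-t)^2\frac{u_G(t)}{m(t)}\,dt\le(1+\varepsilon)\frac{u_G(c_G)}{m(c_G)}\frac{T^3}{3\pi}+C.$$
The last constant covers bounded values of $T$. Substitute these bounds in (3.4) and average over the first $n_1$ observations. □

To choose $\hat G$, define
$$\hat D(G')=\sup_x\Big|n_1^{-1}\sum_{i\le n_1}\Gamma(X_i)1\{X_i\le x\}-\Lambda_{G'}(x)\Big|.$$
Write $\Gamma=\int_0^{\sup\Gamma}1\{\Gamma>s\}\,ds$. The Dvoretzky–Kiefer–Wolfowitz inequality for each $s$, followed by Minkowski's inequality, shows that under $G$

$$E\hat D(G)^8\le Cn^{-4}.\tag{3.5}$$

We take the simplest prior compatible with the data, in the spirit of Donoho (1988). Let $\hat k$ be the least $j\ge1$ with $2j<K_n$ for which some prior with at most $j$ support points has $\hat D<jn^{-1/2}$. Let $\hat G$ be such a prior, and put $\hat K=2\hat k$. If no such $j$ exists, put $\hat K=K_n$ and choose any prior with $\hat D(\hat G)<\inf\hat D+n^{-1/2}$. Every class of priors is separable under $D$, so these choices can be made measurably from fixed countable dense subsets.

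**THEOREM 3.1.** *Assume* (E) *or* (N). *For all large $n$, the rule* (3.2) *with this choice of $(\hat G,\hat K)$ satisfies*

$$\Delta_n(G,\hat\phi)\le(1+C_*\varepsilon)\frac{\tau_{2k}(c_G)^3}{6\pi n\sigma_G^2}+\frac Cn\tag{3.6}$$

*simultaneously for all $k\ge2$ and $G\in\mathscr G_k$. It also satisfies*

$$\sup_{G\in\mathscr G}\Delta_n(G,\hat\phi)\le C(\log n)^{3\gamma}/n.\tag{3.7}$$

**PROOF.** If $\hat K<K_n$, then $\hat G$ has at most $\hat K/2$ support points, so Lemma 3.3 applies. In either case
$$D(G,\hat G)\le2\hat D(G)+\hat Kn^{-1/2}.$$
By (3.5), the middle term in Lemma 3.3 is at most $C/n$. Since $\hat K\le K_n$, (3.7) follows from (3.3).

If $G\in\mathscr G_k$ and $j\ge k$, then
$$P(\hat K>2j)\le P(\hat D(G)\ge jn^{-1/2})\le Cj^{-8}.$$
Hence $E\hat K^{3\gamma}\le(2k)^{3\gamma}+C$, which gives (3.6). □

**REMARK 3.1.** Theorems 2.1 and 3.1, together with (3.3), prove (1.2) and (1.3). Thus ignorance of $k$ costs nothing to first order in the range of (1.3). Once $k$ is a fixed multiple of $\log n$, the class $\mathscr G_k$ has the same minimax order as all of $\mathscr G$. We have not determined the constant in that range.

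**REMARK 3.2.** Bound (3.7) removes the $\epsilon$ from the exponent of Li and Gupta (2002) in case (E), and Theorem 2.1 shows that the exponent 3 is exact. Bound (3.7) also shows that the polynomial lower bounds in Corollaries 2.1 and 2.2 of Karunamuni (1996) cannot hold, because the pairs used there eventually lie in one class $\mathscr G$. His condition (2.17) is an upper bound, but is used as a lower bound. This conflict is already implicit in Liang (2000) and in Li and Gupta (2002).

**THEOREM 3.2.** *Assume* (E) *or* (N). *Let $\mathscr M$ be a known family of priors, any two of which cross at most $K\ge1$ times. Put $\hat K=\min(K,K_n)$, and choose $\hat G\in\mathscr M$ with $\hat D(\hat G)<\inf_{\mathscr M}\hat D+n^{-1/2}$. For all large $n$ and all $G\in\mathscr M\cap\mathscr G$,*
$$\Delta_n(G,\hat\phi)\le(1+C_*\varepsilon)\frac{\tau_{\min(K,K_n)}(c_G)^3}{6\pi n\sigma_G^2}+\frac Cn.$$
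*Neither $C$ nor the required size of $n$ depends on $\mathscr M$ or $K$.*

**PROOF.** We have $D(G,\hat G)\le2\hat D(G)+n^{-1/2}$. Apply Lemma 3.3 and (3.5). □

**REMARK 3.3.** No regularity of a parametrization is needed. The theorem covers histograms with $k$ freely placed bins, with $K=2k$. It also covers densities proportional to $g_0(\theta)e^{q(\theta)}$, where $g_0$ is fixed and $q$ is a polynomial of degree at most $K$. By Theorem 2.1, applied with $K=2k$, the constant $1/(6\pi)$ cannot be lowered.

## 4. Proof of Lemma 3.1.

For sums of $K$ real exponentials, Borwein and Erdélyi (1996) bounded the derivative at an interior point by a multiple of $K$ times the supremum norm. Erdélyi (2006) treated sums of shifted Gaussians. We need a bound at complex points, with the exact exponent, for measures that need not be discrete. We obtain it by the $\bar\partial$-method with singular weights, as in Berndtsson and Ortega-Cerdà (1995).

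Write $\langle\lambda\rangle=(1+|\lambda|^2)^{1/2}$. We use Theorem 4.4.2 of Hörmander (1990): if $\Psi$ is subharmonic on $\mathbb C$ and the right side of (4.1) is finite, then $\bar\partial s=g$ has a solution with

$$\int_{\mathbb C}|s|^2e^{-\Psi}\langle\lambda\rangle^{-4}\le C\int_{\mathbb C}|g|^2e^{-\Psi},\tag{4.1}$$

where $C$ is absolute.

**LEMMA 4.1.** *Let $P$ be a nonzero real polynomial with only real zeros, and let $\nu$ be a signed measure on $\mathbb R$ with $P\,d\nu\ge0$. Let $L,Y\ge1$. Suppose that:*

(a) *$U$ and $\Phi$ are real locally Lipschitz functions on $\mathbb C$ with gradients at most $L\langle\lambda\rangle$, $U$ is subharmonic, $U(\bar\lambda)=U(\lambda)$, and $|P|e^U\le e^\Phi$;*

(b) *every entire $F$ with $|F|\le\langle\lambda\rangle^{17}e^\Phi$ is $|\nu|$-integrable and satisfies $|\int F\,d\nu|\le M$;*

(c) *$H$ is holomorphic near the strip $|\operatorname{Im}\lambda|\le Y+1$, satisfies $|H|\le\langle\lambda\rangle e^\Phi$ on that strip, and satisfies $|H|\le\langle\lambda\rangle|P|e^U$ when $Y\le|\operatorname{Im}\lambda|\le Y+1$.*

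*Then $|\int H\,d\nu|\le CL^5M$, with $C$ absolute.*

**PROOF.** On the disk with center $\lambda$ and radius $r_\lambda=1/(L\langle\lambda\rangle)$, the functions $U$, $\Phi$ and $\log\langle\cdot\rangle$ vary by bounded amounts. We pass from integral bounds to pointwise bounds by the submean inequality on these disks.

Let $\chi$ be a smooth function of $\operatorname{Im}\lambda$ with values in $[0,1]$ and derivative at most 2 in modulus. Take it equal to 1 for $|\operatorname{Im}\lambda|\le Y$ and to 0 for $|\operatorname{Im}\lambda|\ge Y+1$. Apply (4.1) with $g=(H/P)\bar\partial\chi$ and $\Psi=2U+4\log\langle\lambda\rangle$. By (c), the right side is bounded by an absolute constant.

The function $F=\chi H-Ps$ is entire, and $\int|F|^2e^{-2\Phi}\langle\lambda\rangle^{-8}\le C$. Also $s$ is holomorphic for $|\operatorname{Im}\lambda|<Y$. Hence

$$|F|\le CL\langle\lambda\rangle^5e^\Phi\ \text{ on }\mathbb C,\qquad|H-F|\le CL\langle\lambda\rangle^5|P|e^U\ \text{ on }\mathbb R.\tag{4.2}$$

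We next majorize the error by an entire function. Let $(e_j)$ be an orthonormal basis of the space of entire functions with finite norm $\|e\|^2=\int|e|^2e^{-U}\langle\lambda\rangle^{-15}$. The submean inequality gives
$$\sum_j|e_j(\lambda)|^2=\sup_{\|e\|=1}|e(\lambda)|^2\le CL^2\langle\lambda\rangle^{17}e^{U(\lambda)}.$$
Thus $\mathcal E(\lambda)=\sum_je_j(\lambda)\overline{e_j(\bar\lambda)}$ is entire, and its modulus obeys the same bound.

For real $t$, take a cutoff $\chi_t$ supported in $|\lambda-t|\le r_t$, equal to 1 on $|\lambda-t|\le r_t/2$, with gradient at most $C/r_t$. Solve $\bar\partial s_t=\bar\partial\chi_t/(\lambda-t)$ by (4.1), with $\Psi=U+9\log\langle\lambda\rangle$. The right side of (4.1) is at most $CL^2\langle t\rangle^{-7}e^{-U(t)}$.

The function $e=\chi_t-(\lambda-t)s_t$ is entire, and $e(t)=1$. Since $|\lambda-t|\le\langle\lambda\rangle\langle t\rangle$, we have $\|e\|^2\le CL^2\langle t\rangle^{-5}e^{-U(t)}$. Therefore
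$$\mathcal E(t)\ge C^{-1}L^{-2}\langle t\rangle^5e^{U(t)}.$$
By (4.2), $|H-F|\le CL^3|P|\mathcal E$ on $\mathbb R$. Since $|P|\,d|\nu|=P\,d\nu$,
$$\Big|\int H\,d\nu\Big|\le\Big|\int F\,d\nu\Big|+CL^3\int P\mathcal E\,d\nu.$$
Apply (b) to $F$ and to $P\mathcal E$. □

The following weights give the exact frequency in case (E).

**LEMMA 4.2.** *For each real $s$ there is a function $W_s$ on $\mathbb C$ such that:*

(a) *$U_s=W_s-\log|\lambda-s|$ is subharmonic, $1$-Lipschitz and invariant under conjugation;*

(b) *$W_s\le|\operatorname{Re}\lambda|$;*

(c) *$W_s\ge0$ when $|\operatorname{Im}\lambda|\ge1$.*

**PROOF.** By reflection we may assume that $s\ge0$. For real $t$ and $|\vartheta|\le\pi/2$,

$$\log\Big|\tanh\frac{t+i\vartheta}2\Big|=-\operatorname{artanh}\frac{\cos\vartheta}{\cosh t}\ge-\operatorname{arsinh}|\cot\vartheta|\ge-|\cot\vartheta|.\tag{4.3}$$

*Suppose that $s\ge1$.* Put
$$W_s=|\operatorname{Re}\lambda|+1\{\operatorname{Re}\lambda>0\}\log\Big|\frac{\lambda-s}{\lambda+s}\Big|.$$
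Then $U_s$ is even in $\operatorname{Re}\lambda$, and it equals $\operatorname{Re}\lambda-\log|\lambda+s|$ in the right half-plane. There it is harmonic, with gradient of modulus $|1-1/(\lambda+s)|\le1$. At $\lambda=iy$, its horizontal derivative jumps by $2-2s/(s^2+y^2)\ge0$. This proves (a), and (b) is clear.

For (c), only the right half-plane needs attention. Use (4.3) with $t+i\vartheta=\log(\lambda/s)$, and note that $\operatorname{Re}\lambda=|\operatorname{Im}\lambda||\cot\vartheta|$.

*Suppose that $0\le s<1$.* Put $r=(1-s^2)^{1/2}$. Write $\lambda=r\sinh w$ with $|\operatorname{Im}w|\le\pi/2$, and $s=r\sinh w_0$, so that $r\cosh w_0=1$. With $R=r\cosh w=(\lambda^2+r^2)^{1/2}$, define
$$W_s=\operatorname{Re}R+\log\Big|\tanh\frac{w-w_0}2\Big|.$$
This function vanishes on both sides of the slits $\{iy\colon|y|\ge r\}$. Off the slits, $U_s$ is the real part of a holomorphic function with derivative
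$$\frac\lambda R+\frac{\lambda+sR}{R(\lambda^2-s^2)}-\frac1{\lambda-s}=\frac\lambda{1+R}.$$
Since $\operatorname{Re}R\ge0$, we have $|\lambda|^2\le|R|^2+1\le|1+R|^2$, so $U_s$ is 1-Lipschitz. Across the slits its horizontal derivative jumps by $2|y||R|/(1+|R|^2)\ge0$. This proves (a).

The function $W_s-|\operatorname{Re}\lambda|$ is subharmonic and bounded above in each of the left and right half-planes. It is 0 on the slits. On the rest of the imaginary axis it equals $q-\operatorname{artanh}q\le0$, where $q=r\cos(\operatorname{Im}w)$. The maximum principle gives (b). Finally, $\operatorname{Re}R=|\operatorname{Im}\lambda||\cot(\operatorname{Im}w)|$, so (4.3) gives (c). □

**PROOF OF LEMMA 3.1(i).** Write $z=x'+iy$ and $D=D(G,G')$. After removing positive factors from $P$, and exchanging $G$ and $G'$ if necessary, we may assume that $P(\lambda)=\prod_j(\lambda-\theta_j)$, with at most $K$ factors and all $\theta_j$ real.

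*Case* (E). Put $d_1=d_1(x)$, $\tau=K/d_1=(1+\varepsilon)\tau_K(x)$ and $Y=\tau+1$. Define
$$\Phi=d_1|\operatorname{Re}\lambda|,\qquad U(\lambda)=\sum_j\{U_{\theta_j/\tau}(\lambda/\tau)-\log\tau\}.$$
By Lemma 4.2, condition (a) of Lemma 4.1 holds with $L=1+d_1$. Moreover $|P|e^U\ge1$ for $|\operatorname{Im}\lambda|\ge\tau$.

Let $\eta=\rho/(20(Y+1))$ and $Q(\lambda)=\{\sinh(\eta\lambda)/(\eta\lambda)\}^{20}$. Then $Q>0$ on $\mathbb R$, and $|Q|\ge(2/\pi)^{20}$ for $|\operatorname{Im}\lambda|\le Y+1$. Take
$$d\nu=Q(\theta)e^{x'\theta}h(\theta)\,d(G-G'),\qquad H(\lambda)=\lambda e^{iy\lambda}/Q(\lambda).$$
Then $\int H\,d\nu=v'(z)$, and $H/(Ce^{\tau|y|})$ satisfies (c).

If $F$ is as in (b), then $|FQ|\le C\eta^{-20}\langle\lambda\rangle^{-3}e^{(d_1+\rho)|\operatorname{Re}\lambda|}$. By the Paley–Wiener theorem, $F(\lambda)Q(\lambda)=\int e^{\lambda t}g(t)\,dt$, where $g\in C^1(\mathbb R)$ is supported in $|t|\le d_1+\rho$ and $|g'|\le C\eta^{-20}$. Hence
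$$\int F\,d\nu=\int g(t)v(x'+t)\,dt.$$
The points $x'+t$ lie in $I$, where $v=(\Lambda_G-\Lambda_{G'})'$. Integration by parts gives (b) with $M=CK^{20}D$, and Lemma 4.1 applies.

*Case* (N). Put $\eta=1/(4K)$, $\tau^2=2K/(1-2\eta)$ and $Y=\tau+1$. Then $\tau\le\sqrt{2K}+1$. Let $\Phi=(1-2\eta)(\operatorname{Im}\lambda)^2/2$ and
$$q(\zeta)=\Big\{\log\frac{|\zeta|}\tau+\frac12-\frac{|\zeta|^2}{2\tau^2}\Big\}1\{|\zeta|\le\tau\}\le0.$$
The function $q(\zeta)-\log|\zeta|$ is $C^1$, has gradient at most $1/\tau$, and has Laplacian $-2\tau^{-2}1\{|\zeta|<\tau\}$. Therefore
$$U=\Phi+\sum_j\{q(\lambda-\theta_j)-\log|\lambda-\theta_j|\}$$
has Laplacian at least $1-2\eta-2K/\tau^2=0$. Condition (a) holds with $L=C\sqrt K$, and $|P|e^U=e^\Phi$ for $|\operatorname{Im}\lambda|\ge\tau$. Take
$$d\nu=e^{-\eta\theta^2/2}\,d(G-G'),\qquad H(\lambda)=\lambda e^{z\lambda-(1-\eta)\lambda^2/2}.$$
Again $\int H\,d\nu=v'(z)$. Since $\eta(Y+1)^2\le C$, the function $H/(Ce^{\tau|y|})$ satisfies (c).

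For $F$ as in (b), put $\tilde F(\lambda)=F(\lambda)e^{-\eta\lambda^2/2}$ and $g(t)=\int\tilde F(t+is)\varphi(s)\,ds$. With $\lambda=t+is$,
$$|\tilde F(\lambda)|\varphi(s)\le\langle\lambda\rangle^{17}e^{-\eta|\lambda|^2/2}.$$
Thus $g$ vanishes at infinity. Integration by parts in $s$ gives $|g'(t)|\le\int|s\tilde F(t+is)|\varphi(s)\,ds$, so $\int|g'|\le C\eta^{-10}$.

By the mean value property on circles centered at $\theta$, we have $\int g(t)\varphi(t-\theta)\,dt=\tilde F(\theta)$. Hence $\int F\,d\nu=\int g(f_G-f_{G'})$, and (b) holds with $M=CK^{10}D$. Lemma 4.1 applies, and $e^{\tau|y|}\le Ce^{\sqrt{2K}|y|}$ because $|y|\le1$. □

**PROOF OF LEMMA 3.1(ii).** Let $V$ be the analytic continuation of $\Lambda_G-\Lambda_{G'}$ from a neighborhood of $J$. Put $D'=D(G,G')+n^{-1/2}$ and $y=\operatorname{Im}z$.

In case (E), $|V|\le C$ on the disk $|z-x|\le3\rho$, and $|V|\le D'$ on its real diameter. In either half-disk, the harmonic measure of the arc is at most $C|y|$ at points with $|z-x|\le2\rho$. At such points the two-constants theorem gives $|V(z)|\le CD'n^{C|y|}$.

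In case (N), $|V|\le D'$ on $\mathbb R$. Also $|V(z)|\le2e^{y^2}$ on $\mathbb C$, since $|f_G(z)|\le(2\pi)^{-1/2}e^{y^2/2}$. The three-lines theorem gives $|V(z)|\le2D'\exp(\frac32|y|\sqrt{\log n})$ for $|y|\le\sqrt{\log n}$.

Thus in both cases, if $C_0$ is large enough,
$$|V(z)|\le CD'e^{\tau_{K_n}(x)|y|}\qquad\text{for }|z-x|\le2\rho.$$
We have $v=V'$ in case (E) and $v=V'/\varphi$ in case (N). Cauchy's estimates on disks of radius $\rho/(1+\tau_{K_n}(x))$ complete the proof. □
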